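# Spatial logistic Gaussian processes under arbitrary designs: kriging accuracy and a summability threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior of a Spatial Logistic Gaussian Process (SLGP) with a fixed kernel and a continuous latent field, when the sampling sites and their numbers of replicates are deterministic and arbitrary. If the true field is drawn from the prior, the Bayes risk of every continuous linear functional of the centred log-density is comparable to a kriging variance, with constants that depend on neither the design nor the functional.

For a fixed truth in the reproducing kernel Hilbert space, the answer depends on the kernel. If its squared Kolmogorov widths are summable, the posterior contracts at the rate of the kriging error, for every design and in every continuous seminorm. This rate is minimax for each linear functional. Along dense designs the posterior is then uniformly consistent, and credible intervals for linear functionals are asymptotically valid. Conversely, every non-summable monotone bound on the squared widths admits an inconsistent example.

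Stationary kernels can also fail. For a Matérn kernel of smoothness $\nu$ in $d$ spatial variables times a squared exponential kernel in the response, the contraction bound holds if $\nu>d/2$ and fails if $\nu<d/2$. If $\nu<d/2-1$, some dense design makes the posterior inconsistent at a point, although the observations are independent and uniform.

**Keywords:** Logistic Gaussian process · Spatial statistics · Posterior contraction · Deterministic designs · Credible intervals · Covariance kernels

## 1 Introduction

### 1.1 Motivations and context

Spatial data rarely come from a regular design. Some sites carry hundreds of observations, others a single one, and predictions are wanted where there are none. Gautier and Ginsbourger (2021) study the SLGP as a model for density fields in this situation. From a Gaussian process (GP) $Z$ on $D\times\mathcal T$, it builds the densities

$$\Psi[Z](x,t)=\frac{e^{Z(x,t)}}{\int_{\mathcal T}e^{Z(x,u)}\,du}.$$

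Those authors describe the regularity of this prior and use its posterior to predict temperature quantiles away from weather stations. They list consistency and contraction rates for deterministic sites as open problems.

For random sites, consistency of conditional density posteriors was studied by Tokdar et al. (2010) and Pati et al. (2013). Kim et al. (2026) obtain Hellinger rates for a finite-rank logistic GP. The general theory of Ghosal and van der Vaart (2007) and van der Vaart and van Zanten (2008) allows fixed sites, but controls a distance averaged over them. It does not describe the prediction at a given location. Ghosal and Roy (2006) treat binary regression in integrated distances.

Finer results include those of Castillo (2014) and Castillo and Rousseau (2015) for i.i.d. density estimation, and of Yang et al. (2017) for Gaussian regression. High-dimensional Laplace approximations are analysed by Spokoiny (2023) and Katsevich (2023), under conditions relating dimension to information. Bevilacqua and Araya (2026) compare kriging with optimal prediction for transformed Gaussian fields. We know of no local guarantee for the SLGP that is uniform over designs.

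In Gaussian regression such a guarantee is classical. For any design, the kriging variance is the Bayes risk, and it controls the error at every truth in the reproducing kernel Hilbert space (RKHS). This suggests three questions.

**Question 1:** Does a kriging variance describe the accuracy of the SLGP, whatever the design?

On average over the prior it does, for every continuous GP (Theorem 2.1).

**Question 2:** For a fixed truth, does the posterior contract at that rate, and are its credible intervals valid?

Define the squared Kolmogorov widths of the kernel by

$$a_J=\inf_{\zeta_1,\dots,\zeta_J}\ \sup_{x,t}\operatorname{Var}\big(Z(x,t)\mid\zeta_1,\dots,\zeta_J\big),\qquad J\ge0,$$

where the variables $\zeta_j$ are jointly Gaussian with $Z$.

**Condition 1.** $\sum_{J\ge0}a_J<\infty$.

Under this condition, both answers are positive for truths in the RKHS (Theorems 3.1 and 4.1), the second one along dense designs. The condition holds for the Matérn 5/2 kernel with three spatial variables, which is the kernel approximated in the temperature application.

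**Question 3:** Can a well-specified SLGP be inconsistent along a dense design?

It can, even at the centre of the prior, and Condition 1 is the weakest decay condition on the widths that prevents it (Theorem 4.3).

Section 2 treats Question 1 and Section 3 gives the contraction theorem. Section 4 discusses consistency, coverage and the counterexamples. The longer proofs are in Appendix A.

### 1.2 Further notations and working assumptions

The set $D\subset\mathbb R^d$ is compact, $\mathcal T=[0,1]$, and $Z$ is a centred GP with continuous paths. Subtracting $\int Z(x,u)du$ does not change $\Psi[Z]$, and we always do so. Thus $Z$ takes values in

$$B=\Big\{z\in C(D\times\mathcal T):\int z(x,t)\,dt=0\ \text{ for all }x\Big\}.$$

We write $\gamma$ for its law, $k$ for its kernel, $H\subset B$ for its RKHS, and $\kappa^2=\sup\operatorname{Var}Z(x,t)$. In particular $\|h\|_\infty\le\kappa\|h\|_H$. Names such as "Matérn" refer to the kernel before the subtraction. The letter $L$ denotes a continuous linear functional on $B$ that does not vanish identically on $H$.

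A *design* is a deterministic list $x_1,\dots,x_n$ in $D$, with repetitions allowed. An infinite design is *dense* if every non-empty relatively open subset of $D$ contains $x_i$ for infinitely many $i$.

Under $P_w$, the observations $T_i$ are independent with densities $\Psi[w](x_i,\cdot)$. Under $P_0$ they are uniform. We write $\Pi_n$ for the posterior of $Z$, $\Pi_n[\cdot]$ for posterior expectations, and $m_n=\Pi_n[Z]$.

## 2 The posterior and its kriging counterpart

### 2.1 On kriging errors and log-concavity

For $h\in H$ and $w\in B$, set

$$\|h\|_n^2=\sum_{i=1}^n\int h(x_i,t)^2dt,\qquad Q_w(h)=\|h\|_H^2+\sum_{i=1}^n\operatorname{Var}_{\Psi[w](x_i,\cdot)}h(x_i,\cdot).$$

The form $Q_w$ is the Hessian of the negative log-posterior at $w$. It does not involve the observations. We have $Q_0=\|\cdot\|_H^2+\|\cdot\|_n^2$, and comparison of densities gives

$$e^{-2\|w-w'\|_\infty}Q_{w'}\le Q_w\le e^{2\|w-w'\|_\infty}Q_{w'}.\tag{1}$$

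**Definition 2.1 (Kriging error).** Let $G_{n,w}$ be the centred Gaussian element of $B$ with Cameron–Martin form $Q_w$, so that

$$\sigma_{n,w}^2(L):=\operatorname{Var}L(G_{n,w})=\sup_{h\ne0}\frac{L(h)^2}{Q_w(h)}.$$

We put $G_n=G_{n,0}$ and $\sigma_n=\sigma_{n,0}$, and write $\sigma_n(x,t)$ when $L$ is a point evaluation.

The field $G_n$ is the kriging error when each curve $Z(x_i,\cdot)$ is observed in independent unit white noise. Its law depends only on the kernel and the design.

The posterior has a log-concave density with respect to $\gamma$; see Gautier (2026) and Paulin et al. (2026) for the finite-rank model. We use four standard facts.

**(F1) Gaussian integration by parts.** For $h\in H$, let

$$S_h=\langle Z,h\rangle_H-\sum_i\Big(h(x_i,T_i)-\int (h\Psi[Z])(x_i,t)\,dt\Big),$$

where the first term is a Paley–Wiener integral. Then $\Pi_n[S_hF]=\Pi_n[\partial_hF]$ for Lipschitz $F$, and also for $F=S_h$. Hence $\Pi_n[S_h]=0$, $\Pi_n[S_hL(Z)]=L(h)$ and $\Pi_n[S_h^2]=\Pi_n[Q_Z(h)]$.

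**(F2) Brascamp and Lieb (1976).** If $F$ is $C^1$ on $B$ with bounded derivative, then $\operatorname{Var}_{\Pi_n}F\le\Pi_n[\sigma^2_{n,Z}(dF(Z))]$.

**(F3) Hargé (2004).** If $\Phi$ is continuous, convex and of at most exponential growth, then $\Pi_n[\Phi(Z-m_n)]\le\int\Phi\,d\gamma$.

**(F4) Gaussian comparison** (Bogachev, 1998, Section 3.3). The expectation of a non-negative continuous convex function of a centred Gaussian element increases with its covariance.

*Remark (Truncation).* Let $Z^N$ be the first $N$ terms of the expansion of $Z$ in an orthonormal basis of $H$. Then $Z^N\to Z$ uniformly, almost surely. By Jensen's inequality and Fernique's theorem, $\sup_N Ee^{\alpha\|Z^N\|_\infty^2}<\infty$ for some $\alpha>0$. The log-likelihood is Lipschitz on $B$. The truncated posteriors therefore converge weakly to $\Pi_n$, together with expectations of continuous functions of exponential growth. This extends (F2) and (F3) from finite dimension to our setting.

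### 2.2 Accuracy for a field drawn from the prior

**Theorem 2.1.** *Let the true field be drawn from $\gamma$, and set $c_k=Ee^{2\|Z\|_\infty}$.*

*(a) For every design and every $L$,*

$$c_k^{-1}\sigma_n^2(L)\le E\big(L(Z)-L(m_n)\big)^2\le c_k\,\sigma_n^2(L).$$

*(b) For every design, every data set and every $L$,*

$$d_{TV}\Big(\Pi_n\circ L^{-1},\ \mathcal N\big(L(m_n),\sigma^2_{n,m_n}(L)\big)\Big)^2\le2\pi\,\Pi_n\big[\sinh^2\|Z-m_n\|_\infty\big].$$

*Along a dense design, the right-hand side tends to zero in mean.*

*Proof.* (a) By (F2) and (1), $\operatorname{Var}_{\Pi_n}L\le\sigma_n^2(L)\Pi_n[e^{2\|Z\|_\infty}]$. Averaging over the data gives the upper bound.

The lower bound is van Trees' argument. By (F1), $L(h)=E[S_hL(Z-m_n)]$ and $ES_h^2=EQ_Z(h)\le c_kQ_0(h)$. Apply Cauchy–Schwarz and optimise over $h$.

(b) Write $m=m_n$, $\sigma=\sigma_{n,m}(L)$ and $F=L(Z-m)/\sigma$. Choose $h$ with $Q_m(h,\cdot)=L/\sigma$. Then $Q_m(h)=1$ and $\partial_hF=1$. Up to a constant,

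$$S_h-F=\sum_i\Big(\int(h\Psi[Z])(x_i,t)\,dt-\operatorname{Cov}_{\Psi[m](x_i,\cdot)}(Z,h)\Big).$$

Its derivative is $Q_Z(h,\cdot)-Q_m(h,\cdot)$. Put $\eta=\|Z-m\|_\infty$. The spectrum of $Q_Z$ relative to $Q_m$ lies in $[e^{-2\eta},e^{2\eta}]$, and on this interval $(\lambda-1)^2/\lambda\le4\sinh^2\eta$. So (F2) gives $\Pi_n[(S_h-F)^2]\le4\Pi_n[\sinh^2\eta]$.

For bounded Lipschitz $f$, (F1) gives

$$\Pi_n[f'(F)-Ff(F)]=\Pi_n[(S_h-F)f(F)].$$

The solutions of Stein's equation for indicator functions are Lipschitz and bounded by $\sqrt{\pi/2}$ (Chen et al., 2011, Lemma 2.4). This proves the inequality.

Now let the design be dense. For each $x$, take a subsequence of sites tending to $x$. The empirical law of the corresponding observations converges to $\Psi[Z](x,\cdot)$. By continuity, $Z$ is a measurable function of $(T_i)_{i\geq 1}$, so $m_n\to Z$ in $B$ by martingale convergence. Jensen's inequality and Fernique's theorem give the required uniform integrability. ∎

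## 3 Contraction at a fixed density field

Theorem 2.1 says nothing about any particular truth. The difficulty at a fixed truth is that the quadratic term of $\Psi$ creates an error of order $\sigma_n^2(x_i,t)$ at each site, and these errors may add up. Their total size is measured by

$$\rho_n^2=\sum_{i=1}^n\int\sigma_n^4(x_i,t)\,dt.$$

### 3.1 A design-free bound on kriging variances

**Lemma 1.** *Let $\bar\sigma_n=\sup_{x,t}\sigma_n(x,t)$. For every design,*

$$\rho_n^2\le8\sum_{J\ge0}\min(a_J,\bar\sigma_n^2).$$

*Proof.* Fix $a>a_J$. There is a closed subspace $H'\subset H$ of codimension at most $J$ on which $\|h\|_\infty^2\le a\|h\|_H^2$. Complete a $Q_0$-orthonormal basis of $H'$ by at most $J$ vectors $h_j$. Then

$$\sigma_n^2(x,t)\le a+\sum_{j\le J}h_j(x,t)^2,\qquad Q_0(h_j)=1.\tag{2}$$

Let $\mu=\sum_i\delta_{x_i}\otimes dt$. Integrating (2) and letting $a\downarrow a_J$ gives, for every Borel set $A$,

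$$\int_A\sigma_n^2\,d\mu\le J+a_J\,\mu(A).\tag{3}$$

Put $J(u)=\#\{J\geq 0:a_J>u\}$. Taking $A=\{\sigma_n^2>u\}$ and $J=J(u/2)$ yields $u\,\mu(\sigma_n^2>u)\le2J(u/2)$. Hence

$$\rho_n^2=\int_0^{\bar\sigma_n^2}2u\,\mu(\sigma_n^2>u)\,du\le8\int_0^{\bar\sigma_n^2}J(u)\,du,$$

which is the stated bound. ∎

*Remark (Kernels satisfying Condition 1).* Finite-rank kernels satisfy it, including Random Fourier Feature kernels with fixed frequencies.

For a Matérn kernel of smoothness $\nu$ in $N$ variables, conditioning on a grid gives $a_J\le CJ^{-2\nu/N}$ (Wu and Schaback, 1993). Centring in $t$ costs at most a factor 4. So the Matérn kernel on $D\times\mathcal T$ satisfies Condition 1 if $\nu>(d+1)/2$.

For a product kernel $c\otimes k_{\mathcal T}$, tensorising the approximating spaces gives $a_{J_1J_2}\le C(a_{J_1}(c)+a_{J_2}(k_{\mathcal T}))$. The widths of a squared exponential kernel decay faster than any power. Its product with a Matérn kernel on $D$ therefore satisfies Condition 1 if $\nu>d/2$.

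### 3.2 Contraction in every seminorm

Fix $w_0\in H$. Put $p_i=\Psi[w_0](x_i,\cdot)$, $Q=Q_{w_0}$, and

$$\xi(h)=\sum_i\Big(h(x_i,T_i)-\int h(x_i,t)p_i(t)\,dt\Big).$$

Define $U,b\in H$ by $Q(U,\cdot)=\xi$ and $Q(b,\cdot)=-\langle w_0,\cdot\rangle_H$. Replacing the log-likelihood by its quadratic expansion at $w_0$ gives the Gaussian measure

$$\Pi_n^*=\text{law of }\ w_0+b+U+G_{n,w_0}\ \text{ given the data}.$$

We compare it with the posterior through

$$\mathcal W_n=\inf E\,Q_0(Z-Z')^{1/2}.$$

The infimum is over couplings of $Z\sim\Pi_n$ and $Z'\sim\Pi_n^*$, and $Q_0=+\infty$ outside $H$.

**Theorem 3.1.** *Assume Condition 1 and let $R>0$. There are constants $c,C>0$, depending only on $k$ and $R$, such that the following hold for every design.*

*(a) If $\|w_0\|_H\le R$, then $E_{w_0}\mathcal W_n\le C\rho_n$.*

*(b) If $\|w_0\|_H\le R$, then for every continuous seminorm $\mathfrak n$ on $B$,*

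$$E_{w_0}\Pi_n\big[\mathfrak n(Z-w_0)\big]\le C\,E\,\mathfrak n(G_n).\tag{4}$$

*(c) For every $L$ and every estimator $\hat L$,*

$$\sup_{\|w\|_H\le R}E_w|\hat L-L(w)|\ge c\,\sigma_n(L).$$

By (b) and (c), a single posterior is minimax up to a constant for all linear functionals and all designs. This includes prediction at unobserved locations.

Explicit rates follow from Gaussian computations alone. For instance, take the Matérn kernel with $\nu>(d+1)/2$ and $\mathfrak n=n^{-1/2}\|\cdot\|_n$. Then (3) bounds the right-hand side of (4) by $Cn^{-\nu/(2\nu+d+1)}$ for every design.

*Main elements of the proof.* We couple $\Pi_n$ and $\Pi_n^*$ through two Langevin diffusions driven by the same noise. Convexity bounds their distance by a Taylor remainder evaluated under $\Pi_n^*$ only, so no preliminary localisation of the posterior is needed. That remainder has size $\rho_n$, which Lemma 1 bounds. The full proof is in Appendix A.1.

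## 4 Applications in density field estimation

### 4.1 Consistency and coverage along dense designs

For a real functional $\theta$, let $I_n(\theta)$ be the equal-tailed credible interval of level $1-\alpha$.

**Theorem 4.1.** *Assume Condition 1, let $w_0\in H$, and let the design be dense. Then $E_{w_0}\Pi_n[\|Z-w_0\|_\infty]\to0$, $E_{w_0}\mathcal W_n\to0$, and*

$$\liminf_{n\to\infty}\ \inf_L\ P_{w_0}\big(L(w_0)\in I_n(L)\big)\ge1-\alpha.$$

*Proof.* The sets $\{h:\|h\|_H^2+\|h\|_n^2\le1\}$ decrease with $n$ and are weakly compact in $H$. Their intersection is $\{0\}$, because the design is dense. The embedding $H\subset B$ is compact. So the suprema of $\|h\|_\infty$ and of $|\langle w_0,h\rangle_H|$ over these sets tend to zero. With (1), this gives $\bar\sigma_n\to0$ and $Q(b)\to0$.

Lemma 1 now gives $\rho_n\to0$. Since $\bar\sigma_n\to0$, martingale convergence in the white noise experiment gives $E\|G_n\|_\infty\to0$. Theorem 3.1 yields the first two claims.

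For coverage, take any sequence $L_n$ and put $X_n=L_n(U)/\sigma_{n,w_0}(L_n)$. The posterior law of $L_n(Z-w_0)/\sigma_{n,w_0}(L_n)$ is within Wasserstein distance $C\mathcal W_n+Q(b)^{1/2}$ of $\mathcal N(X_n,1)$. With $\Phi_0$ the standard normal distribution function, we get

$$\Pi_n\big(L_n(Z)\le L_n(w_0)\big)=\Phi_0(-X_n)+o_P(1).\tag{5}$$

The variable $X_n$ is a sum of independent centred terms bounded by $C\bar\sigma_n$, with total variance at most one. Every subsequence thus has a further subsequence converging in law to $\mathcal N(0,\tau^2)$, for some $\tau\le1$. The interval covers whenever (5) lies in $(\alpha/2,1-\alpha/2)$, and this event has limiting probability at least $1-\alpha$. ∎

Means, exceedance probabilities and quantiles are nonlinear in $Z$. For Matérn kernels they are covered too.

**Corollary 4.2.** *Let the kernel be Matérn on $D\times\mathcal T$ with $\nu>(d+1)/2$. Let $w_0\in H$, let the design be dense, and fix $x\in D$. Let $\theta(z)$ be either a quantile of $\Psi[z](x,\cdot)$ of level in $(0,1)$, or $\int f(t)\Psi[z](x,t)dt$ with $f$ bounded and not a.e. constant. Then*

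$$\liminf_{n\to\infty}P_{w_0}\big(\theta(w_0)\in I_n(\theta)\big)\ge1-\alpha.$$

*Proof.* Consider first the integral. Its derivative at $w_0$ is $L(z)=\operatorname{Cov}_p(f,z(x,\cdot))$, where $p=\Psi[w_0](x,\cdot)$. When $\|z-w_0\|_\infty\le1$, the Taylor remainder is at most $C\int(z-w_0)^2(x,t)dt$. By (4), the remainder is $O_P(s_n^2)$ under the posterior, where $s_n^2=\int\sigma_n^2(x,t)dt$. So (5) holds for $\theta$ once we show that $s_n^2=o(\sigma_n(L))$.

Let $\lambda_n=\sup\{\int h(x,t)^2dt:Q_0(h)\le1\}$, which tends to zero. By (2), $s_n^2\le J\lambda_n+a_J$. Since $Ja_J\to0$, taking $J=\lfloor\varepsilon\lambda_n^{-1/2}\rfloor$ with $\varepsilon$ arbitrary gives $s_n^2=o(\lambda_n^{1/2})$.

Choose a smooth $\varphi$ with $\int\varphi=0$ and $\operatorname{Cov}_p(f,\varphi)=1$. For $h\in H$ and $\|\chi\|_{L^2}\le1$, put

$$\tilde h(x',t)=\varphi(t)\int\chi(u)h(x',u)\,du.$$

Clearly $\|\tilde h\|_n\le C\|h\|_n$. The space $H$ is the image of the Sobolev space $H^{\nu+(d+1)/2}(\mathbb R^{d+1})$ under restriction and centring, so also $\|\tilde h\|_H\le C\|h\|_H$. As $L(\tilde h)=\int\chi(u)h(x,u)du$, we obtain $\sigma_n^2(L)\ge c\lambda_n$, as required.

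For a quantile with true value $q_0$, take $f=-\mathbf 1_{[0,q_0]}$. The event $\{\theta(Z)\le\theta(w_0)\}$ is the same for the quantile and for this integral. ∎

### 4.2 Rough kernels: how consistency fails

We say that the posterior *degenerates at* $y\in D$ if there are an interval $I\subset\mathcal T$ of positive length and deterministic $n_j\to\infty$ such that

$$\Pi_{n_j}\Big[\int_I\Psi[Z](y,t)\,dt\Big]\longrightarrow0\qquad P_0\text{-almost surely}.$$

The true probability of $I$ is its length. Degeneracy therefore rules out consistency at $y$, even in the weak topology, at the truth $w_0=0\in H$.

**Theorem 4.3.** *Let $y$ be an interior point of $D$.*

*(a) Let $(\alpha_J)_{J\ge0}$ be positive and non-increasing, with $\sum\alpha_J=\infty$. There are a continuous centred GP with $a_J\le\alpha_J$ for all $J$, and a dense design, for which the posterior degenerates at $y$.*

*In (b) and (c), the kernel is a product. Its spatial factor is an isotropic Matérn kernel of smoothness $\nu$. Its response factor is squared exponential, or Matérn of smoothness greater than $1/2$.*

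*(b) If $\nu<d/2-1$, the posterior degenerates at $y$ along some dense design.*

*(c) If $\nu<d/2$, the ratio $E_0|L(m_n)|/\sigma_n(L)$ is unbounded over designs and functionals. In particular, (4) fails.*

*Main elements of the proof.* If the latent curve at a site is centred with a small variance $v(t)$, the predictive density there is approximately $1+\frac12(v-\int v)$. Uniform data push the posterior mean in the opposite direction. We construct designs for which many such corrections add up at $y$. The full proof is in Appendix A.2.

The accumulation of small biases recalls Neyman and Scott (1948), and inconsistency on a prior null set recalls Diaconis and Freedman (1986). The cause here is the nonlinearity of $\Psi$: in Gaussian regression, the posterior mean at the zero truth is unbiased for every design.

## 5 Conclusion and discussions

Kriging variances describe the average accuracy of an SLGP for every continuous latent field and every design. Under Condition 1, they also give its accuracy at each truth in the RKHS, and credible intervals are asymptotically valid along dense designs. Without that condition, a dense design does not guarantee consistency.

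Condition 1 is sharp as a condition on the decay of the widths. We do not claim that it is necessary for each individual kernel. For the Matérn kernel times a squared exponential, we leave open the bound (4) at $\nu=d/2$, and consistency for $d/2-1\le\nu\le d/2$. We also leave open fixed truths for the isotropic Matérn kernel on $D\times\mathcal T$ with $\nu\le(d+1)/2$. Estimated hyperparameters, adaptive designs and fixed truths outside the RKHS are not treated.

## A Appendix: Details of the proofs

### A.1 Proof of Theorem 3.1

Constants depend only on $k$, $R$ and the order of the moment considered. By Lemma 1, $\rho_n\le C$. By (1), the forms $Q$ and $Q_0$ are comparable.

**Step 1: moments under the Gaussian approximation.** Let $V=b+U+G$, where $G=G_{n,w_0}$ is independent of the data. We claim that for $p\ge1$, $\lambda>0$ and every continuous seminorm,

$$\big(E\,\mathfrak n(V)^p\big)^{1/p}\le C_p\,E\,\mathfrak n(G_n),\qquad Ee^{\lambda\|V\|_\infty}\le C_\lambda.\tag{6}$$

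Write $\mathfrak n$ as a supremum of linear functionals. Since $E|L(G_n)|=\sqrt{2/\pi}\,\sigma_n(L)$,

$$\mathfrak n(h)\le\sqrt{\pi/2}\;Q_0(h)^{1/2}\,E\,\mathfrak n(G_n),\qquad h\in H.\tag{7}$$

This handles $b$, because $Q(b)\le R^2$. The term $G$ is handled by (F4), the equivalence of Gaussian moments and Fernique's theorem.

Next, write $U=\sum_iU_i$, with one independent centred summand per observation, and work in the Hilbert space $(H,Q)$. We have

$$Q(U_i)^{1/2}\le\sigma_{n,w_0}(x_i,T_i)+\int\sigma_{n,w_0}(x_i,t)p_i(t)\,dt\le2\kappa.$$

Hence $\sum_iEQ(U_i)^2\le C\rho_n^2$. Also $\sum_iE[U_i\otimes U_i]\le\mathrm{Id}$, since $\operatorname{Var}\xi(h)\le Q(h)$.

Let $\tau$ be the operator norm of $\sum_iU_i\otimes U_i$, and let $M_i=U_i\otimes U_i-E[U_i\otimes U_i]$. Then $\tau\le1+\|\sum M_i\|_{HS}$. For independent centred vectors in a Hilbert space, Pinelis and Sakhanenko (1986) prove

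$$E\cosh\Big(\lambda\Big\|\sum_iM_i\Big\|\Big)\le\prod_iE\big(e^{\lambda\|M_i\|}-\lambda\|M_i\|\big).$$

Here $\|M_i\|_{HS}\le8\kappa^2$ and $\sum E\|M_i\|_{HS}^2\le C$. So $Ee^{\lambda\tau}\le C_\lambda$ for every $\lambda$.

Let $g_i$ be independent standard normal variables. For non-negative continuous convex $\Phi$, symmetrisation followed by (F4), conditionally on the data, gives

$$E\Phi(U)\le E\Phi\Big(\sqrt{2\pi}\sum_ig_iU_i\Big)\le E\Phi\big(\sqrt{2\pi\tau}\,G\big).$$

This gives the moment bound for $U$. The exponential bound follows from $\lambda\sqrt\tau\|G\|_\infty\le\alpha\|G\|_\infty^2+\lambda^2\tau/(4\alpha)$ with $\alpha$ small. Thus (6) holds.

**Step 2: the coupling in finite dimension.** Suppose that $\dim H<\infty$, and fix the data. Let $\mathcal V$ and $\mathcal V^*$ be the negative log-densities of $\Pi_n$ and $\Pi_n^*$ on $H$. Their gradients are Lipschitz.

Run the two Langevin diffusions from their stationary laws with the same Brownian motion. This is a standard comparison device; see, for instance, Huggins and Zou (2017). The difference $\Delta=Z-Z'$ satisfies

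$$\frac{d}{ds}\,\frac12\|\Delta\|_H^2=-\langle\nabla\mathcal V(Z)-\nabla\mathcal V^*(Z'),\Delta\rangle_H.$$

Average over a long time interval. For each $\eta>0$, some time then provides a coupling with

$$E\langle\nabla\mathcal V(Z)-\nabla\mathcal V^*(Z'),\Delta\rangle_H\le\eta.\tag{8}$$

Write $Z'=w_0+V$ and $r=\Psi[w_0+V]-\Psi[w_0]-d\Psi[w_0]V$. The inner product in (8) equals

$$\|\Delta\|_H^2+\sum_i\int_0^1\operatorname{Var}_{\Psi[Z'+u\Delta](x_i,\cdot)}(\Delta)\,du+\sum_i\int(\Delta\, r)(x_i,t)\,dt.$$

Since $\int_0^1e^{-2ua}du\ge1/(1+2a)$, the middle term is at least $\|\Delta\|_n^2/\Gamma$, where

$$\Gamma=e^{2\|Z'\|_\infty}(1+2\|\Delta\|_\infty)\ge1.$$

Put $\beta=e^{2\|Z'\|_\infty}\|r\|_n^2$. Two applications of Young's inequality give

$$\|r\|_n\|\Delta\|_n\le\frac12\Big(\frac{\|\Delta\|_n^2}{\Gamma}+\|\Delta\|_H^2+\beta+\kappa^2\beta^2\Big).$$

With $A=\Pi_n^*[\beta+\kappa^2\beta^2]$, inequality (8) therefore implies

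$$E\big[\|\Delta\|_H^2+\|\Delta\|_n^2/\Gamma\big]\le A+2\eta.$$

Moreover, $E\Gamma\le2\Pi_n^*[e^{4\|Z'\|_\infty}]+\kappa^2E\|\Delta\|_H^2$. Apply Cauchy–Schwarz and let $\eta\to0$ to obtain

$$\mathcal W_n\le A^{1/2}\big(2\Pi_n^*[e^{4\|Z'\|_\infty}]+\kappa^2A\big)^{1/2}.\tag{9}$$

**Step 3: the remainder.** At each site, the second derivative of $q_u=\Psi[w_0+uV]$ in $u$ is

$$q_u\Big\{\Big(V-\int Vq_u\Big)^2-\operatorname{Var}_{q_u}V\Big\}.$$

Consequently,

$$\beta\le Ce^{C\|V\|_\infty}\sum_i\int V(x_i,t)^4dt.$$

By (6), $EV(x,t)^{16}\le C\sigma_n(x,t)^{16}$. The inequalities of Cauchy–Schwarz and Minkowski then give $E\beta^2\le C\rho_n^4$, where the expectation now includes the data. Hence $E_{w_0}A\le C\rho_n^2$. Together with (6) and (9), this proves (a) in finite dimension.

In general, truncate the prior along a basis whose first vector spans a line containing $w_0$. Truncation can only decrease $\kappa$, $\rho_n$ and the Fernique moments, so the constants are uniform. The truncated versions of both $\Pi_n$ and $\Pi_n^*$ converge weakly. The cost $Q_0^{1/2}$ is lower semicontinuous on $B$, so the optimal transport cost is lower semicontinuous in the two marginals. Fatou's lemma proves (a).

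**Step 4: parts (b) and (c).** By (7),

$$E_{w_0}\Pi_n[\mathfrak n(Z-w_0)]\le E\,\mathfrak n(V)+\sqrt{\pi/2}\;E_{w_0}\mathcal W_n\;E\,\mathfrak n(G_n).$$

So (b) follows from (a) and (6).

For (c), choose $h$ with $Q_0(h)=1$ and $L(h)=\sigma_n(L)$, and put $w=\min(R,1)h$. Then

$$KL(P_0,P_w)=\sum_i\log\int e^{w(x_i,t)}dt\le\tfrac12e^{2\kappa}.$$

By Le Cam's two-point bound, the risks at $0$ and $w$ sum to at least $\frac12L(w)e^{-KL(P_0,P_w)}$. ∎

### A.2 Proof of Theorem 4.3

All the examples have a kernel $c\otimes k_{\mathcal T}$, where $k_{\mathcal T}$ is centred in $t$ and has summable squared widths. Let $H_{\mathcal T}$ be its RKHS. For a signed measure $\mu$, put $K\mu=\int k_{\mathcal T}(\cdot,t)\mu(dt)$. The map $K$ is bounded from measures to $H_{\mathcal T}$, restricts to a positive operator on $H_{\mathcal T}$, and annihilates constant functions. Define

$$v_{\mathcal T}(t)=k_{\mathcal T}(t,t),\qquad\psi=\tfrac12Kv_{\mathcal T}.$$

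We need $\psi\ne0$. In (a), we take $k_{\mathcal T}=\varphi\otimes\varphi$ with $\varphi(t)=t^2-1/3$, and $\int\varphi^3=16/945\neq0$.

In (b) and (c), let $\tilde k$ be the stationary response kernel before centring. Then $v_{\mathcal T}(t)=\text{const}-2\int_0^1\tilde k(t-u)du$, which takes different values at $0$ and $1/2$. The spectral density of $\tilde k$ is positive, so $K$ annihilates no non-constant continuous function. Hence $\psi\ne0$.

Throughout, the data follow $P_0$, and $W$ denotes a centred GP on $D$ with kernel $c$.

#### The bias created by weak observations

**Lemma 2.** *Suppose that $\mathbf M=(c(x_i,x_j))_{i,j\le n}$ has operator norm at most $\delta\le\delta_0$. Let $\ell$ be a finite linear combination of evaluations in $x$. Put $v_i=c(x_i,x_i)$ and $g_i=\operatorname{Cov}(\ell W,W(x_i))$. Then the function $\ell m_n$ of $t$ satisfies*

$$E_0\big\|\ell m_n+\langle g,v\rangle\psi\big\|_\infty\le C|g|\big(1+\sqrt\delta\,|v|\big).$$

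*Here $|\cdot|$ is the Euclidean norm, and $\delta_0,C>0$ depend only on $k_{\mathcal T}$.*

*Proof.* For a curve $z$ with $\int z=0$, let $\mathcal R(z)=K(\Psi[z]-z)$. The derivatives of $\Psi$, as a map from the supremum norm to $L^1$, are bounded. So $\mathcal R$ is Lipschitz into $H_{\mathcal T}$, and

$$\|\mathcal R(z)-\tfrac12K(z^2)\|_{H_{\mathcal T}}\le C\|z\|_\infty^3.\tag{10}$$

Consider the vectors in $H_{\mathcal T}^n$ with entries

$$\mathbf m_i=m_n(x_i,\cdot),\qquad\boldsymbol\xi_i=K\delta_{T_i},\qquad\mathbf r_i=\Pi_n[\mathcal R(Z(x_i,\cdot))].$$

We also write $|\cdot|$ for the norm of $H_{\mathcal T}^n$. The $\boldsymbol\xi_i$ are independent, centred and bounded.

Put $\mathbf e=\boldsymbol\xi-K\mathbf m-\mathbf r$. The identity $\Pi_n[S_h]=0$, applied to kernel sections, gives $m_n(x,\cdot)=\sum_ic(x,x_i)\mathbf e_i$. In particular $\mathbf m=\mathbf M\mathbf e$, and

$$\mathbf e=\mathbf A(\boldsymbol\xi-\mathbf r),\qquad\ell m_n=\sum_ig_i\mathbf e_i,\qquad\text{where }\mathbf A=(I+\mathbf M\otimes K)^{-1}.\tag{11}$$

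Write $\mathbf m=\mathbf u+\mathbf d$, with $\mathbf u=\mathbf{MA}\boldsymbol\xi$. Then $|\mathbf d|\le\delta|\mathbf r|$.

For $\delta_0\|K\|\le1/2$, expand $\mathbf A$ in its Neumann series. The $i$th row of $\mathbf M^{a+1}$ has norm at most $\delta^a\sqrt{\delta v_i}$. Symmetrisation and Khintchine's inequality in Hilbert space, applied to each term, give

$$E_0\|\mathbf u_i\|^p\le C_p(\delta v_i)^{p/2},\qquad E_0\Big\|\sum_ig_i(\mathbf A\boldsymbol\xi)_i\Big\|\le C|g|.\tag{12}$$

For every $z$, we have $\|h\|_H^2\le Q_z(h)\le(1+C\delta)\|h\|_H^2$, because $\sum_i\|h(x_i,\cdot)\|^2_{H_{\mathcal T}}\le\delta\|h\|_H^2$. By (F1) with Cauchy–Schwarz, and by (F2),

$$\frac{v_iv_{\mathcal T}(t)}{1+C\delta}\le\operatorname{Var}_{\Pi_n}Z(x_i,t)\le v_iv_{\mathcal T}(t).$$

By (F3), $\Pi_n[\|Z(x_i,\cdot)-\mathbf m_i\|_\infty^3]\le Cv_i^{3/2}$. Also $v_i\le\delta$.

Remove $\mathbf d_i$ from the argument of $\mathcal R$ by the Lipschitz bound, and apply (10). This gives

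$$\|\mathbf r_i-v_i\psi\|\le C\big(\sqrt\delta\,v_i+\|\mathbf u_i\|^2+\|\mathbf u_i\|^3+\|\mathbf d_i\|\big).$$

Take Euclidean norms in $i$. Since $|\mathbf d|\le\delta|\mathbf r-v\otimes\psi|+C\delta|v|$, the contribution of $\mathbf d$ can be absorbed when $\delta_0$ is small. With (12), we obtain

$$E_0|\mathbf r-v\otimes\psi|\le C\sqrt\delta\,|v|.$$

Insert this in (11), and use (12) and $\|\mathbf A-I\|\le C\delta$. ∎

#### Two operations on designs

For a set $S$, let $c_S$ be the covariance of $W$ given its values on $S$.

**Lemma 3.** *Fix a finite design and a finite set $S\subset D$, and add $p$ observations at each point of $S$. As $p\to\infty$, the posterior mean converges in $B$, in probability, to the posterior mean for the original observations under the kernel $c_S\otimes k_{\mathcal T}$. The upper limit of the kriging variance of any $L$ is at most its prior variance under that kernel.*

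*Proof.* Write $Z=Z^S+\mathcal I(Z|_{S\times\mathcal T})$. Here $Z^S$ has kernel $c_S\otimes k_{\mathcal T}$ and is independent of the restriction, and $\mathcal I$ is the bounded operator of kriging in $x$ from $S$.

Condition first on the added observations. The restriction to $S\times\mathcal T$ satisfies Condition 1. By Theorem 4.1 with $D=S$, the posterior expectation of its norm tends to zero in probability. By (F3), its exponential moments stay bounded in probability.

The likelihood of the original observations has a Lipschitz logarithm on $B$. We can therefore pass to the limit in the numerator and denominator of Bayes' formula. The statement on variances follows from the same decomposition, since the kriging error on $S\times\mathcal T$ tends to zero. ∎

**Lemma 4.** *Suppose that, along some sequence of finite designs, $m_n(y,\cdot)/\Lambda\to\psi$ uniformly in probability, with deterministic $|\Lambda|\to\infty$. Then the posterior degenerates at $y$ along a dense design.*

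*Proof.* Adding $n_0$ observations changes the posterior mean by at most $2\kappa^2n_0$ in supremum norm. To see this, raise their likelihood to a power $u\in[0,1]$. The derivative in $u$ of the posterior mean of $Z(x,t)$ is its covariance with their log-likelihood. The Hessian still dominates $\|\cdot\|_H^2$, so the Brascamp–Lieb inequality bounds the two standard deviations by $\kappa$ and $2\kappa n_0$.

Pass to a subsequence on which $\Lambda$ has a constant sign. Build the design recursively. At stage $j$, append the $j$th term of a fixed dense design. Then append one of the given finite designs, so far along the sequence that $|\Lambda_j|\geq j$ and

$$P_0\big(\|m_{n_j}(y,\cdot)/\Lambda_j-\psi\|_\infty>1/j\big)\le2^{-j}.$$

The first paragraph makes this choice possible.

By Borel–Cantelli and (F3), almost surely, $Z(y,\cdot)/\Lambda_j\to\psi$ uniformly in posterior probability. The function $\psi$ is non-zero with zero integral, hence non-constant. Take for $I$ a closed interval of positive length on which $\operatorname{sign}(\Lambda_j)\psi$ stays below its maximum. ∎

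#### Proof of (a)

Put $b_j^2=\min(\alpha_j,1/j)/2$ for $j\ge1$. By Cauchy condensation, $\sum b_j^2=\infty$. Split the positive integers into consecutive finite blocks $A$ such that $s_A^2=\sum_{j\in A}b_j^2\to\infty$. For $j\in A$, put $f_j=b_j^2/s_A\le b_j$.

Choose disjoint balls in $D$ centred at $z_0=y,z_1,z_2,\dots$. Choose continuous functions $\chi_j$ supported in them, with $0\le\chi_j\le1=\chi_j(z_j)$. For independent standard normal $\eta_j$, define

$$W=\eta_0\Big(b_1\chi_0+\sum_{j\ge1}f_j\chi_j\Big)+\sum_{j\ge1}b_j\eta_j\chi_j,\qquad Z(x,t)=W(x)\varphi(t).$$

The series converge uniformly, since $b_j\eta_j\to0$ almost surely and the supports are disjoint. We have $a_0\le2b_1^2\le\alpha_0$. For $J\geq1$, conditioning on $\eta_0,\dots,\eta_{J-1}$ gives $a_J\le b_J^2\le\alpha_J$.

For the block $A$, let $\delta=\max(s_A^{-1/2},\max_{j\in A}b_j^2)$, which tends to zero. Use each site $z_j$, $j\in A$, exactly $\lfloor\delta/b_j^2\rfloor$ times. The two terms of $W$ each contribute at most $\delta$ to $\|\mathbf M\|$.

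Let $\ell$ be evaluation at $y$. At the site $z_j$, we have $g=b_1b_j^2/s_A$ and $b_j^2\le v\le2b_j^2$. Hence

$$|g|\le b_1\sqrt\delta,\qquad\langle g,v\rangle\ge\tfrac12|g||v|,\qquad\langle g,v\rangle\ge\tfrac12b_1\delta s_A\to\infty.$$

By Lemma 2, the hypothesis of Lemma 4 holds with $\Lambda=-\langle g,v\rangle$. ∎

#### A conditional covariance estimate

From now on $W$ is a Matérn field on $\mathbb R^d$. Its RKHS is $H^s(\mathbb R^d)$, with $s=\nu+d/2$ and an equivalent norm. Fix an integer $q>s$, and let $\varepsilon\leq 1$.

Let $z_j$ be finitely many $\varepsilon$-separated points at distance at least $\varepsilon$ from $S$. Suppose that for each $j$ there is a unit vector $e_j$ with $z_j+a\varepsilon e_j\in S$ for $a=1,\dots,q$. We claim that

$$C^{-1}\varepsilon^{2\nu}I\le\big(c_S(z_i,z_j)\big)_{i,j}\le C\varepsilon^{2\nu}I.\tag{13}$$

The RKHS of $c_S$ consists of the functions $h$ that vanish on $S$. For such $h$, the value $h(z_j)$ is, up to sign, a finite difference of order $q$. This difference annihilates polynomials of degree less than $q$. The Bramble–Hilbert lemma, in the fractional form of Dupont and Scott (1980), and scaling give

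$$|h(z_j)|\le C\varepsilon^{\nu}|h|_{H^s(B(z_j,2q\varepsilon))}.$$

The balls have bounded overlap. Summing the squares proves the upper bound.

For the lower bound, interpolate any values $u_j$ by disjoint smooth bumps of radius $\varepsilon/2$. The interpolant vanishes on $S$. Its squared norm is at most $C\varepsilon^{d-2s}\sum u_j^2$, by interpolation between the orders $0$ and $q$. This proves (13).

In both remaining constructions, we let $\varepsilon\to0$, take $\delta=1/\log(1/\varepsilon)$, and use each $z_j$ exactly $\lfloor\delta\varepsilon^{-2\nu}\rfloor$ times. For the kernel $c_S$, we then have $\|\mathbf M\|\le C\delta$.

#### Proof of (b)

Let $D$ contain the closed ball of radius $r_0$ about $y$. Let $\mathbb S_l$ be the sphere of radius $r_0-l\varepsilon$ about $y$, and put

$$S_l=\mathbb S_0\cup\dots\cup\mathbb S_{l-1},\qquad u_l=c_{S_l}(y,y).$$

For small $\varepsilon$, a fixed bump at $y$ vanishes on $S_q$. Hence $u_q\ge u_*$, for a constant $u_*>0$. Choose $r_*\in(0,r_0/4)$ such that $\operatorname{Var}(W(y)-W(z))\le u_*/2$ whenever $|z-y|\le2r_*$. Conditioning on all the spheres of radius at least $r_*$ then reduces the variance to at most $u_*/2$. There are at most $r_0/\varepsilon$ such spheres. So for one of them, with $l\ge q$,

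$$u_l-u_{l+1}\ge\varepsilon/C.$$

The kernel $c_{S_l}$ is invariant under rotations about $y$. Therefore $c_{S_l}(y,z)=g_*$ and $c_{S_l}(z,z)=v_*$ are constant for $z\in\mathbb S_l$.

Let $X$ be the average of $W$ over $\mathbb S_l$, and let $\tau_*^2$ be its variance given $W|_{S_l}$. By symmetry, $W(y)-g_*X/\tau_*^2$ is conditionally uncorrelated with every $W(z)$, $z\in\mathbb S_l$. Thus $u_l-u_{l+1}=g_*^2/\tau_*^2$.

Take a radial bump of width $\varepsilon$, equal to one on $\mathbb S_l$ and vanishing on $S_l$. Its squared $H^s$ norm is at most $C\varepsilon^{1-2s}$. Hence $\tau_*^2\ge\varepsilon^{2s-1}/C$, and

$$|g_*|\ge\varepsilon^s/C.$$

Choose at least $\varepsilon^{1-d}/C$ points $z_j$ on $\mathbb S_l$ that are $\varepsilon$-separated. Estimate (13) applies with $S=S_l$ and the outward normals. In particular $v_*\ge\varepsilon^{2\nu}/C$.

Let $\ell$ be evaluation at $y$. The vectors $g$ and $v$ have constant entries, so

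$$|\langle g,v\rangle|=|g||v|\ge C^{-1}\varepsilon^{1-d}\cdot\delta\varepsilon^{-2\nu}\cdot\varepsilon^{s}\cdot\varepsilon^{2\nu}=C^{-1}\delta\,\varepsilon^{\nu+1-d/2}\longrightarrow\infty.$$

Also $|g|^2\le\|\mathbf M\|\,c(y,y)\le C\delta$.

For each $\varepsilon$, replace $S_l$ by a finite subset $S$. By martingale convergence, we can make the change in the finitely many covariances involved as small as we wish. Lemma 2, applied to $c_S$, gives $m_n(y,\cdot)/\Lambda\to\psi$ in probability, with $\Lambda=-\langle g,v\rangle$. Lemma 3 transfers this to the original kernel, after adding enough replicates on $S$. Lemma 4 completes the proof. ∎

#### Proof of (c)

Let $z_j$ be the points of $(q+1)\varepsilon\mathbb Z^d$ within distance $r_0/2$ of $y$. With $e$ the first coordinate vector, let

$$S=\{z_j+a\varepsilon e:\ \text{all }j,\ 1\le a\le q\}.$$

Then (13) applies. For the kernel $c_S$ and the replicated design, take $\ell W=\sum_iv_iW(x_i)$, so that $g=\mathbf Mv$.

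Let $\tau^2=\langle g,v\rangle$, which is the variance of $\ell W$ under $c_S$. By (13),

$$\tau^2\asymp\delta|v|^2\asymp\delta^2\varepsilon^{2\nu-d}\longrightarrow\infty,\qquad|g|\le C\delta|v|.$$

The error in Lemma 2 is thus $O(\tau+\sqrt\delta\,\tau^2)=o(\tau^2)$.

Choose $t_0$ with $\psi(t_0)\ne0$, and let $L(z)=(\ell z)(t_0)$. Add enough replicates on $S$. By Lemma 3, for the original kernel,

$$L(m_n)=-\tau^2\big(\psi(t_0)+o_P(1)\big),\qquad\sigma_n(L)\le C\tau.$$

Hence $E_0|L(m_n)|/\sigma_n(L)\to\infty$. ∎
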